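# The Number of Projections Needed to Visualize the Solution Set of a Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how many projections are needed to draw, with Hausdorff error $\varepsilon$, a $k$-dimensional linear image $K$ of the solution set of a split feasibility problem in Hilbert space. The dimension $k$ is fixed, the set $C$ is bounded, and Slater's condition holds with margin $1/\kappa$, where $\kappa$ exceeds a constant. The worst-case cost has exact order $\kappa\varepsilon^{-(k+1)/2}$. For each individual $K$ lying between two prescribed balls, the cost is $n_\varepsilon(K)\,\kappa/\varepsilon$, up to logarithmic factors in the count and in the resolution. Here $n_\varepsilon(K)$ is the number of vertices plus the number of facets needed to approximate $K$. A single deterministic algorithm attains this bound without knowing $K$. The lower bounds use an ambient dimension polynomial in $\kappa/\varepsilon$. They hold for randomized methods, and for each of the two projections even when the other is free.

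**Keywords:** split feasibility problem; visual representation; projection complexity; polytope approximation

**MSC:** 47J25; 90C25; 90C60; 52A27

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of a convex set $C$ that a linear operator $A$ maps into a convex set $Q$. Since Byrne's CQ algorithm [2], most methods for it have been built from the projections $P_C$ and $P_Q$, and they return one solution.

Bejenaru and Postolache [3] pursued two further aims. They saved projections by applying $P_C$ only once in each three-step iteration. They also drew the whole solution set of a planar example, by running their algorithm from every point of a grid. Together, these aims raise a question: *how many projections does a picture of the solution set cost?* In high dimension, the natural picture is the image $K$ of the solution set under a linear map into $\mathbb R^k$. It shows which values $k$ chosen quantities can take simultaneously on solutions.

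Two lines of work bear on this question. The first approximates convex bodies by polytopes. Dudley [4] and Bronshtein and Ivanov [5] showed that $O(\varepsilon^{-(k-1)/2})$ facets or vertices suffice, and adaptive procedures are studied in [6,7]. Daskalakis, Diakonikolas and Yannakakis [8] compared planar procedures with the optimum for each individual curve. Those procedures count an entire optimization over $K$ as one step. The second line bounds the cost of one optimization. The closest result is that of Woodworth and Srebro [9] on proximal oracles; see also [10] for one Pareto stationary point. Neither line decides whether different boundary points can share their work. Sharing is plausible, since neighbouring subproblems are nearly identical and a projection depends on the whole set.

We show that, in high dimension, essentially no sharing is possible. Let $k$ be fixed, let $C$ be bounded, and assume Slater's condition with margin $1/\kappa$, where $\kappa$ exceeds a constant. For every convex body $K$ between two prescribed balls, the cost is the geometric complexity of $K$ multiplied by $\kappa/\varepsilon$, up to logarithmic factors in the count and in the resolution (Theorems 1 and 2). The geometric complexity counts vertices and facets, but no faces of intermediate dimension. In the worst case the order is exactly $\kappa\varepsilon^{-(k+1)/2}$ (Theorem 3). The lower bounds on $P_C$ allow unlimited use of $P_Q$, so they cover every partially projective scheme.

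Several tools are borrowed. Subproblems are solved by the method of Chambolle and Pock [11], combined with Robinson's error bound [12]. Macbeath regions [13] are an established tool in polytope approximation [14], as is Clarkson's reweighting [15]. Chains of hidden random directions, with dead zones and with links alternating between two oracles, come from [9]. The new ingredients are a local search whose cost can be charged to the vertices and facets of unknown optimal polytopes, and a way to attach many chains to an arbitrary convex body so that each projection advances only a few of them.

## 2. Preliminaries

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_2$ and $\Pi:H_1\to\mathbb R^k$ be bounded linear maps, with $k\ge2$. The solution set and its *picture* are
$$\Omega=\{x\in C: Ax\in Q\},\qquad K=\Pi\Omega .$$
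We write $B$ for the closed unit ball of any space, $d$ for distance, $h_L$ for the support function of $L$, and $L^\circ=\{y:h_L(y)\le1\}$ for its polar.

**Definition 1.** For $\kappa\ge1$, the class $\mathcal P(\kappa)$ consists of the problems satisfying
$$C\subset3B,\qquad \|A\|\le1,\qquad\|\Pi\|\le1,\qquad Az+\kappa^{-1}B\subset Q\ \text{ for some }z\in C .$$
For $0<\rho\le1/3$, the subclass $\mathcal P(\kappa,\rho)$ also requires $\rho B\subset K$.

The first three conditions are normalizations of a bounded problem. The last is Slater's condition, and the point $z$ need not be known. The set $\Omega$ is weakly compact, so $K\subset3B$ is compact and convex.

**Definition 2.** An *$\varepsilon$-drawing* is a set within Hausdorff distance $\varepsilon$ of $K$. A *method* knows $A$, $\Pi$, $\varepsilon$ and the parameters of the class. It evaluates $P_C$ and $P_Q$ at adaptively chosen points and may use randomness. All other computation is unrestricted and is not counted. A method is *valid* on a class if, on each problem of that class, it returns an $\varepsilon$-drawing with probability at least $2/3$.

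**Definition 3.** For a convex body $L$ with $0$ in its interior, $v_\varepsilon(L)$ is the least number of vertices of a polytope between $(1-\varepsilon)L$ and $L$. Put
$$n_\varepsilon(K)=v_\varepsilon(K)+v_\varepsilon(K^\circ).$$

By polarity, the second term is the least number of facets of a polytope between $K$ and $(1-\varepsilon)^{-1}K$. Taking nets shows that $n_\varepsilon(K)=O(\varepsilon^{-k})$ when $\rho B\subset K\subset3B$.

Throughout, $c>0$ and all implied constants depend only on $k$ and $\rho$. We assume that $\varepsilon$ is sufficiently small in terms of $k$ and $\rho$, and we write $\lambda=\ln(1/\varepsilon)$.

**Lemma 1.** *Let $X\subset Y$ be nonempty closed convex sets, and let $\Sigma$ be a closed convex cone with polar cone $\Sigma^-$.*

*(i) If $P_Yx\in X$, or if $X$ and $Y$ coincide near $P_Xx$, then $P_Xx=P_Yx$.*

*(ii) $P_{\Sigma^-}=I-P_\Sigma$ and $P_{\Sigma\cap3B}=P_{3B}P_\Sigma$.*

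*(iii) The projection of $(x,\tau)$ onto $\{(x',\tau'):d(x',\Sigma)\le\tau'\}$ is determined by $x$, $\tau$ and $P_\Sigma x$.*

**Proof.** The first case of (i) is immediate. The second holds because local minima of convex problems are global.

The first identity in (ii) is Moreau's decomposition. For the second, put $y=P_\Sigma x$. At the point $P_{3B}y$, the vector $x-y$ is normal to $\Sigma$ and $y-P_{3B}y$ is normal to $3B$.

In (iii), for fixed $\tau'\ge0$ the best $x'$ lies on $[x,P_\Sigma x]$, at distance $(d(x,\Sigma)-\tau')_+$ from $x$. Only a known scalar minimization remains. ∎

The following is an instance of the primal–dual method of [11]. Each iteration uses $P_C$, $P_Q$, $A$ and $A^*$ once.

**Algorithm 1.** Given $a\in\mathbb R^k$ and a nonempty compact convex set $\Theta\subset B\subset\mathbb R^k$, start from $(x_0,\theta_0,\mu_0)=0$ and set
$$\begin{aligned}
x_{n+1}&=P_C\big(x_n+\tfrac1{2\kappa}\Pi^*\theta_n-\tfrac12A^*\mu_n\big),\qquad \tilde x_n=2x_{n+1}-x_n,\\
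\theta_{n+1}&=P_\Theta\big(\theta_n+\tfrac1{2\kappa}(a-\Pi\tilde x_n)\big),\\
\mu_{n+1}&=\tfrac12(I-P_Q)(2\mu_n+A\tilde x_n).
\end{aligned}$$
Let $(\bar x,\bar\theta,\bar\mu)$ be the average of iterates $1,\dots,N$. Return $\bar p=\Pi\bar x$ and $\bar\theta$.

**Lemma 2.** *On $\mathcal P(\kappa)$, if $N\ge708\kappa/\delta$, then*
$$d(\bar p,K)\le\delta,\qquad h_K(\bar\theta)-\langle\bar\theta,a\rangle\le\min_{\theta\in\Theta}\langle\theta,\bar p-a\rangle+\delta.\tag{1}$$

**Proof.** For $x\in C$ and $y=(\theta,\mu)\in\Theta\times H_2$, put
$$\mathcal L(x,y)=\langle\theta,a-\Pi x\rangle+\kappa\big(\langle\mu,Ax\rangle-h_Q(\mu)\big),\qquad Wx=(-\Pi x,\kappa Ax).$$
For $\zeta=(x,y)$, the quadratic form $\|\zeta\|_*^2=2\kappa\|\zeta\|^2-2\langle Wx,y\rangle$ lies between $0$ and $4\kappa\|\zeta\|^2$. The three updates are proximal steps of length $1/(2\kappa)$. Adding their optimality conditions gives
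$$\mathcal L(x_{n+1},y)-\mathcal L(x,y_{n+1})\le\langle\zeta_n-\zeta_{n+1},\zeta_{n+1}-\zeta\rangle_*\le\tfrac12\|\zeta-\zeta_n\|_*^2-\tfrac12\|\zeta-\zeta_{n+1}\|_*^2 .$$
By summation and convexity, $\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le2\kappa\|\zeta\|^2/N$. Put
$$r=\kappa\, d(A\bar x,Q),\qquad G=h_K(\bar\theta)-\langle\bar\theta,a\rangle-\min_{\theta\in\Theta}\langle\theta,\bar p-a\rangle .$$
Taking the supremum over $x\in\Omega$, $\theta\in\Theta$ and $\|\mu\|\le7$ yields $G+7r\le118\kappa/N$.

Slater's condition gives $(\bar x+rz)/(1+r)\in\Omega$. Hence $d(\bar p,K)\le6r$, and so $G\ge-6r$. Thus both $r$ and $G$ are at most $118\kappa/N$, which proves (1). ∎

An *$\eta$-probe* of $L$ at $w$ returns a point $p\in L$ with $\langle p,w\rangle\ge(1-\eta)h_L(w)$.

**Lemma 3.** *On $\mathcal P(\kappa,\rho)$, for $0<\eta<1$, an $\eta$-probe of $K$ or of $K^\circ$ costs $O(\kappa/\eta)$ projections.*

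**Proof.** Assume $\|w\|=1$, and apply Lemma 2 with $a=0$ and $\delta=\rho^2\eta/6$.

For $K$, take $\Theta=\{w\}$. The point $p=\bar p/(1+\delta/\rho)$ lies in $K$ and satisfies $\langle p,w\rangle\ge(1-2\delta/\rho)h_K(w)$.

For $K^\circ$, take $\Theta=\{\theta\in B:\langle\theta,w\rangle=\rho/3\}$, and put $\nu=\rho/(3h_{K^\circ}(w))\in[\rho^2/3,\rho]$. Then $\min_\Theta h_K=\nu$. Indeed, $\langle\theta,w\rangle\le h_K(\theta)h_{K^\circ}(w)$, with equality at $\nu y\in\Theta$ when $y$ maximizes $\langle\cdot,w\rangle$ on $K^\circ$. By (1), the known number $\beta=\min_\Theta\langle\cdot,\bar p\rangle+\delta$ satisfies $h_K(\bar\theta)\le\beta\le\nu+2\delta$. Therefore $\bar\theta/\beta\in K^\circ$ and $\langle\bar\theta/\beta,w\rangle\ge(1-6\delta/\rho^2)h_{K^\circ}(w)$. ∎

## 3. Main Results

We begin with an algorithm for $\mathcal P(\kappa,\rho)$. Both bodies $L\in\{K,K^\circ\}$ lie between $\rho B$ and $\rho^{-1}B$. The algorithm maintains polytopes $V_L\subset L$, and their *gap* $\gamma$ is defined by
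$$1+\gamma=\max\{\langle y,y'\rangle: y\in V_K^\circ,\ y'\in V_{K^\circ}^\circ\}.\tag{2}$$
Since $K\subset V_{K^\circ}^\circ\subset(1+\gamma)V_K$, and symmetrically for $K^\circ$, we have
$$L\subset(1+\gamma)V_L,\qquad V_L^\circ\subset(1+\gamma)L^\circ.\tag{3}$$
Put $\Lambda=2k4^k$. Let $\Gamma$ be the least positive integer with
$$\Gamma\ge36\big(1+k\log_2(6\Gamma/(\rho^2\varepsilon))\big).$$
Then $36\le\Gamma=O(\lambda)$.

**Algorithm 2.** Initialize each $V_L$ as the convex hull of the answers to $\frac1{20}$-probes on a $\frac{\rho^2}{40}$-net of the unit sphere. While $\gamma>\varepsilon/3$, perform the following round.

1. Put $\delta=\gamma/\Gamma$. All probes in this round have accuracy $\delta/2$. If a probe at $w$ returns $p$, write $\tilde h(w)=\langle p,w\rangle$.
2. Take a maximizing pair in (2). Probe $K$ at $y$ and $K^\circ$ at $y'$. Let $L$ and $w_0$ be the body and the point giving the larger value of $\tilde h$. Put $U=V_L^\circ$ and $w=(1-\delta)w_0$, and probe $L$ at $w$.
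3. Put $M(w)=(U-w)\cap(w-U)$. Let $Z$ be a maximal $\frac1{16}$-separated subset of $U\cap(w+\Lambda M(w))$, in the norm with unit ball $M(w)$. Probe $L$ at every point of $Z$.
4. If some $w'\in Z$ has $\operatorname{vol}M(w')\ge2\operatorname{vol}M(w)$ and $\tilde h(w')\ge\tilde h(w)-3\delta$, replace $w$ by $w'$ and return to step 3. Otherwise, replace $V_L$ by its convex hull with the answers obtained on $Z$, and end the round.

When $\gamma\le\varepsilon/3$, return $V_K$.

The initialization gives $V_L\supset0.9L$, so $\gamma<1/4$. The gap never increases. By (3), we have $h_L\le2$ on $U$, and hence $h_L-\delta\le\tilde h\le h_L$ at every point probed there. A volume comparison gives $|Z|\le(1+32\Lambda)^k$.

For the analysis only, put $\varepsilon'=\varepsilon/(6\Gamma)$ and fix vertex sets $F_L\subset L$ attaining $v_{\varepsilon'}(L)$. The *excess* of $q\in F_L$ is $h_{V_L^\circ}(q)-1$. It never increases, and by (3) it is at most $\gamma$.

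**Lemma 4.** *Each round uses $O(\Gamma)$ probes and reduces the excess of some point of $F_L$, positive before the round, by at least $\delta$.*

**Proof.** Initially $M(w)\supset\delta\rho B$, while $U\subset2\rho^{-1}B$. Each move doubles the volume, so the number of moves is at most
$$k\log_2\big(2/(\rho^2\delta)\big)\le\Gamma/36-1 .$$
This proves the bound on probes.

In step 2 we have $h_K(y)h_{K^\circ}(y')\ge1+\gamma$. Hence $\tilde h(w_0)\ge\sqrt{1+\gamma}-\delta\ge1+\gamma/3$. Passing to $(1-\delta)w_0$ loses at most $3\delta$, and so does each move. The final point therefore satisfies
$$\tilde h(w)\ge1+\gamma/4.\tag{4}$$
Write $M=M(w)$. Since $2\varepsilon'\le\delta$, some $q\in F_L$ has $\langle q,w\rangle\ge h_L(w)-\delta$. By (4), its excess is positive. Let $U^+\subset U$ be the polar of the updated $V_L$. It suffices to show that no $z\in U^+$ satisfies
$$\langle q,z\rangle\ge\langle q,w\rangle-\delta.\tag{5}$$

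We first record a rounding property. Let $z\in U\cap(w+\Lambda M)$ satisfy (5), let $\frac18\le\beta\le1$, and put $z_\beta=(1-\beta)z+\beta w$. By convexity, $z_\beta+\beta M\subset U\cap(w+\Lambda M)$. Let $u$ maximize $\langle q,\cdot\rangle$ on $M$, and choose $w'\in Z$ in $z_\beta+\frac1{16}u+\frac1{16}M$. Since $M$ is symmetric, $\langle q,w'\rangle\ge\langle q,z_\beta\rangle$. Consequently,
$$w'\in z_\beta+\tfrac18M,\qquad \tilde h(w')\ge\langle q,w\rangle-2\delta\ge\tilde h(w)-3\delta.\tag{6}$$

Now suppose that $z\in U^+$ satisfies (5).

*Case 1: $z\in w+\Lambda M$.* Apply (6) with $\beta=\frac18$. Since $U\subset(1+\gamma)L^\circ\subset(1+\gamma)U^+$, we get
$$w'\in\tfrac78z+\tfrac18U\subset(1+\gamma/8)U^+ .$$
The answer at $w'$ belongs to the updated $V_L$, so $\tilde h(w')\le1+\gamma/8$. But (4) and (6) give $\tilde h(w')\ge1+\gamma/6$, a contradiction.

*Case 2: $z\notin w+\Lambda M$.* Move $z$ towards $w$ until $\|z-w\|_M=\Lambda$. It remains in $U$ and still satisfies (5). Apply (6) with $\beta=\frac12$. Then $w'$ is the midpoint of $z_{1/2}$ and a point of $U$, so
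$$M(w')\supset\tfrac12M(z_{1/2})\supset\tfrac14\operatorname{conv}\big(M\cup\{\pm(z-w)\}\big).$$
Choose a linear functional $f$ with $|f|\le1$ on $M$ and $f(z-w)=\Lambda$. By Brunn's theorem, $M\cap\ker f$ is the largest section of $M$ parallel to $\ker f$. The double cone over it with apexes $\pm(z-w)$ therefore has volume at least $(\Lambda/k)\operatorname{vol}M$. Hence $\operatorname{vol}M(w')\ge2\operatorname{vol}M$, and step 4 would have moved. This is again a contradiction. ∎

**Theorem 1.** *On every problem in $\mathcal P(\kappa,\rho)$ with picture $K$, Algorithm 2 returns an $\varepsilon$-drawing after*
$$O\Big(n_{c\varepsilon/\lambda}(K)\,\frac\kappa\varepsilon\,\lambda^3\Big)$$
*evaluations of $P_C$, $P_Q$, $A$ and $A^*$.*

**Proof.** Consider the rounds with $g<\gamma\le2g$. By Lemma 4, each of them lowers an excess lying in $(0,2g]$ by at least $g/\Gamma$. So there are at most $(2\Gamma+1)n_{\varepsilon'}(K)$ such rounds. Each uses $O(\Gamma)$ probes, and each probe costs $O(\kappa\Gamma/g)$ by Lemma 3. Summing over $g=2^j\varepsilon/3$, $j\ge0$, gives the bound. At termination, $V_K\subset K\subset(1+\varepsilon/3)V_K\subset V_K+\varepsilon B$. ∎

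We turn to the lower bound. Let $L$ be a convex body with $0$ in its interior, let $0<\Delta<1/4$, and let $y_1,\dots,y_J\in\partial L^\circ$. An index $i$ is *active* at $p\in L$ if $\langle y_i,p\rangle\ge1-2\Delta$. The family has *overlap* $m$ if at most $m$ indices are active at any point of $L$.

We attach a chain of $N$ hidden vectors to each index. Fix $\omega>0$ and put $\sigma=1/(4N+4)$. In $(\mathbb R^D)^{JN}$, let $e_{ij}$ be supported on block $(i,j)$, with entries $\pm D^{-1/2}$. All signs are independent and uniform. For $\xi\in(\mathbb R^D)^{JN}$, define
$$u_{ij}=\omega^{-1}\sqrt{mN}\,\langle e_{ij},\xi\rangle\quad(1\le j\le N),\qquad u_{i0}=1,\qquad u_{i,N+1}=0,$$
and $d_{ij}=(u_{i,j-1}-u_{ij}-2\sigma)_+$.

For $b\in\{1,2\}$ and a *depth vector* $\ell\in\{0,\dots,N+1\}^J$, consider the pairs $(p,\xi)\in L\times\omega B$ that satisfy, for every $i$,
$$-\sigma\le u_{ij}\le u_{i,j-1}+2\sigma\qquad(1\le j\le\ell_i),\tag{7}$$
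$$\langle y_i,p\rangle+\Delta\sum_{1\le j\le\ell_i,\ j\equiv b}d_{ij}\le1.\tag{8}$$
Congruences are modulo 2. These pairs form a compact convex set containing $(0,0)$. Let $\Sigma_b(\ell)$ be the closed convex cone of all vectors $t(p,\xi,1)$ with $t\ge0$ and $(p,\xi)$ in this set. It shrinks as $\ell$ increases, and it depends only on the $e_{ij}$ with $j\le\ell_i$.

The purpose of (7) is to confine each chain to the region where it is active. It implies
$$\sum_{j\le\ell_i}d_{ij}\le\sum_{j\le\ell_i}(u_{i,j-1}-u_{ij}+2\sigma)\le1+(2N+3)\sigma<2.\tag{9}$$
Thus, given (7), constraint (8) holds automatically for every inactive index.

We call $\mathbf N=(N,\dots,N)$ the *intact* depth vector. Raising its $i$th entry to $N+1$ gives the *broken* vector $\mathbf N^i$.

**Lemma 5.** *Let $T>0$, and let $D$ exceed a suitable polynomial in $J,N,m,T$. Suppose that a deterministic procedure makes at most $2T$ projections onto $\Sigma_1(\mathbf N)$ and $\Sigma_2(\mathbf N)$. Then, with probability at least $11/12$, for all but at most $2Tm/N$ indices $i$, replacing $\mathbf N$ by $\mathbf N^i$ changes none of its answers.*

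**Proof.** For $\ell\le\mathbf N$, call a vector *$\ell$-quiet* if it is zero, or if it equals $t(p,\xi,1)$ with $t>0$ and $|u_{ij}|\le\sigma$ whenever $\ell_i<j\le N$. Let $\Sigma_0$ be the cone obtained by imposing (7) at depth $\mathbf N$ and omitting (8). Directly from the definitions:

(∗) An $\ell$-quiet vector of $\Sigma_b(\ell)$ lies in $\Sigma_0$. If it is nonzero, then $d_{ij}=0$ for $\ell_i+2\le j\le N+1$.

A *script* is a sequence of at most $2T$ pairs $(\ell^s,\chi_s)$, where $\ell^1\le\ell^2\le\dots\le\mathbf N$ and $\chi_s\in\{0,1\}$. In the scripted run, the $s$th query $x$, addressed to cone $b$, receives the answer $\chi_sP_{\Sigma_b(\ell^s)}x$. The procedure is extended arbitrarily to inconsistent histories.

For a fixed script, the $s$th answer is independent of every $e_{ij}$ with $j>\ell^s_i$. Since $\|\xi\|\le\omega$, Hoeffding's inequality shows that it fails to be $\ell^s$-quiet with probability at most
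$$2JN\exp\big(-D\sigma^2/(2mN)\big).$$
There are at most $2(N+1)^J$ choices at each step of a script. By a union bound, a polynomial $D$ ensures that, with probability at least $11/12$, every answer in every scripted run is quiet for its own depth vector. Assume this event.

We show by induction that the true run follows a script in which $\sum_i\ell_i$ grows by at most $m$ per query, starting from $\ell=0$. Let $\ell$ be the current depth vector, and let the next query be $x$, addressed to cone $b$. Obtain $\ell^+$ by adding 1 to each entry with $\ell_i<N$ and $\ell_i\not\equiv b$. Put
$$w=P_{\Sigma_b(\ell^+)}x .$$
This is a scripted answer, so it is $\ell^+$-quiet. For each $i$, either $\ell_i^+=N$ or $\ell_i^++1\not\equiv b$. Hence (∗) gives $w\in\Sigma_b(\mathbf N)$. By Lemma 1(i), $w$ is the true answer.

If $w=0$, extend the script by $(\ell,0)$. Otherwise write $w=t(p,\xi,1)$. Let $\ell'$ equal $\ell^+$ at the indices active at $p$, and $\ell$ elsewhere. Inactive indices remain inactive near $w$. By (9), the cones $\Sigma_b(\ell^+)\cap\Sigma_0$ and $\Sigma_b(\ell')\cap\Sigma_0$ therefore coincide near $w$. By Lemma 1(i), $w$ is the projection of $x$ onto both.

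The point $P_{\Sigma_b(\ell')}x$ is also a scripted answer, so it lies in $\Sigma_0$ by (∗). Hence it equals $w$. Extend the script by $(\ell',1)$. At most $m$ entries have grown, each by 1, and the induction is complete.

At the end, at most $2Tm/N$ entries equal $N$. For any other index $i$, property (∗) gives $d_{i,N+1}=0$ at every nonzero answer. Every answer then lies in the smaller cone $\Sigma_b(\mathbf N^i)$, and Lemma 1(i) shows that it is unchanged. ∎

The next lemma turns these cones into split feasibility problems. The cones themselves account for the vertices of $K$, and their polars account for its facets.

**Lemma 6.** *Let $2\rho B\subset K\subset B$ be a convex body, let $\kappa\ge48/\rho$, and put $\Delta=5\varepsilon/\rho$. Suppose that $L=K$ or $L=K^\circ$ has a family $y_1,\dots,y_J$ of overlap $m\le\Delta^{-2}$. Then every method valid on $\mathcal P(\kappa,\rho)$ makes at least*
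$$10^{-5}\rho\,\frac{J\kappa}{\varepsilon\, m^{3/2}}$$
*projections onto $C$, in expectation, on some problem of this class with picture exactly $K$. This holds even if $Q$ is given explicitly. The problem has $A=I$ and dimension polynomial in $J$ and $\kappa/\varepsilon$. The same statement holds for projections onto $Q$ when $C$ is given explicitly.*

**Proof.** Put $\kappa'=\kappa/8\ge6/\rho$ and $N=\lfloor\kappa'/(2\Delta\sqrt m)\rfloor\ge1$.

*Step 1: two properties of the cones.* For $p\in L$, put
$$\xi(p)=\frac{\omega}{\sqrt{mN}}\sum_{i\text{ active at }p}\ \sum_{j=1}^Ne_{ij}.$$
Then $\|\xi(p)\|\le\omega$. For $1\le j\le N$, the value $u_{ij}$ is 1 on active chains and 0 on the others. Thus
$$(p,\xi(p),1)\in\Sigma_1(\mathbf N)\cap\Sigma_2(\mathbf N).\tag{10}$$

In the broken case $\mathbf N^i$, drop the positive parts in (8) and homogenize. This gives vectors $g_b=(y_i,\eta_b,-s_b)\in\Sigma_b(\mathbf N^i)^-$. The two sums together telescope to $1-2\sigma(N+1)=\frac12$, and each of $u_{i1},\dots,u_{iN}$ occurs once in each sum. Therefore
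$$g_1+g_2=\big(2y_i,\,0,\,-(2-\Delta/2)\big),\qquad \|\eta_b\|=\frac{\Delta\sqrt m\,N}{\omega}\le\frac{\kappa'}{2\omega},\qquad |s_b-1|\le\Delta.\tag{11}$$

*Step 2: the form of the problems.* Below we specify a cone $\Sigma$, intact or broken, a known map $\Pi$, and a known sublinear function $\phi$ that is $2\kappa'$-Lipschitz. To count projections onto $C$, take
$$C=\Sigma\cap3B,\qquad Q=\{\phi\le1\}.$$
To count projections onto $Q$, add a coordinate $\tau$, ignored by $\Pi$, and take
$$C=\{(x,\tau):\phi(x)+4\kappa'\tau\le1\}\cap3B,\qquad Q=\{(x,\tau):d(x,\Sigma)\le\tau\}.$$
In both versions $A=I$. Slater's condition holds with $z=0$ in the first and $z=(0,2/\kappa)$ in the second. Both versions have the following properties.

(a) If $x\in\Sigma\cap3B$ and $\phi(x)\le1$, then $\Pi x$ belongs to the picture.

(b) If $\|y\|\le1/\rho$ and $\langle y,\Pi x\rangle\le\phi(x)$ on $\Sigma$, then $\langle y,\cdot\rangle\le1$ on the picture.

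Only (b) in the second version needs checking. For a solution $(x,\tau)$, comparison with $P_\Sigma x$ gives $\langle y,\Pi x\rangle\le\phi(x)+(2\kappa'+1/\rho)\tau\le1$.

*Step 3: the case $L=K$.* Take $\omega=1$ and $\Sigma=\Sigma_1\times\Sigma_2$. For $x=(w,w')$ with $w=(p,\xi,t)$, put
$$\Pi x=p,\qquad\phi(x)=t+\kappa'\|w-w'\| .$$
By (10) and (a), applied with $w=w'$, the intact picture contains $K$. By (b), applied to all $y\in K^\circ$, it equals $K$. Each broken picture contains $\rho B$, as one sees from $w=w'=(p,0,1)$.

By (11), $\|g_2\|\le1/(2\rho)+\kappa'/2+5/4\le\kappa'$. So, on the cone broken at $i$,
$$2\langle y_i,p\rangle-(2-\Delta/2)t=\langle g_1+g_2,w\rangle\le\langle g_2,w-w'\rangle\le\kappa'\|w-w'\| .$$
Hence $\langle y_i,p\rangle\le(1-\Delta/4)\phi(x)$. By (b), $\langle y_i,\cdot\rangle\le1-\Delta/4$ on the broken picture. Since $h_K(y_i)=1$ and $\|y_i\|\le1/(2\rho)$, the two pictures are at Hausdorff distance at least $\rho\Delta/2>2\varepsilon$.

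*Step 4: the case $L=K^\circ$.* Now $y_i\in\partial K$. Take $\omega=\kappa'$ and $\Sigma=\Sigma_1^-\times\Sigma_2^-$. For $x=((q,\eta,-s),(q',\eta',-s'))$, put
$$\Pi x=\tfrac12(q+q'),\qquad\phi(x)=\tfrac12\big(s+s'+\kappa'\|\eta+\eta'\|\big).$$
For $q\in K$, property (a) applies to $((q,0,-1),(q,0,-1))$. So every picture, intact or broken, contains $K$. On the intact cone, pairing both components with (10) gives $\langle p,\Pi x\rangle\le\phi(x)$ for every $p\in K^\circ$. By (b), the intact picture equals $K$.

The cone broken at $i$ contains $x=(g_1,g_2)/(1-\Delta/4)$. By (11), $\phi(x)=1$ and $\|x\|\le\frac{16}{15}\sqrt6<3$. The broken picture therefore contains $y_i/(1-\Delta/4)$. Since $2\rho B\subset K$, this point is at distance at least $\rho\Delta/2>2\varepsilon$ from $K$.

*Step 5: counting.* All the problems above belong to $\mathcal P(\kappa,\rho)$. Within each construction, the explicitly given data do not depend on the signs or on which chain is broken. By Lemma 1, each counted projection can be simulated by one projection onto $\Sigma_1$ and one onto $\Sigma_2$.

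Put $T=JN/(24m)$, and suppose that the expected count is at most $T/12$ on every intact problem. Choose the signs, a uniform index $i$, and the method's random seed independently. Apply Lemma 5, for each seed, to the method stopped after $\lfloor T\rfloor$ counted projections. Each of the following events has probability at most $1/12$:

- the intact run uses more than $T$ counted projections;
- the conclusion of Lemma 5 fails;
- that conclusion holds, but $i$ is one of its exceptional indices.

The method also fails on the intact problem, and on the broken one, with probability at most $1/3$ each. These five bounds sum to $11/12$. Hence, for some outcome, one and the same output is an $\varepsilon$-drawing of two pictures more than $2\varepsilon$ apart. This is impossible.

Some intact problem therefore has expected count greater than $JN/(288m)$. Since $N\ge\kappa\rho/(160\,\varepsilon\sqrt m)$, the lemma follows. ∎

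It remains to find a large family with small overlap on an arbitrary body. We use reweighting, as in [15].

**Lemma 7.** *If $\rho B\subset L\subset\rho^{-1}B$, there is a family, with repetitions allowed, of size $J=v_{4\Delta}(L)-1$ and overlap $O(\ln(1/\Delta))$.*

**Proof.** Take $\rho\Delta$-nets $X\subset L$ and $Y\subset\partial L^\circ$, each of size $O(\Delta^{-k})$. Say that $x$ *hits* $y$ if $\langle x,y\rangle\ge1-3\Delta$. If a subset of $X$ hits every point of $Y$, its convex hull contains $(1-4\Delta)L$. So no $J$ points do this.

Let $\pi$ be a probability on $X$, and let $\pi_y$ be the mass of the points hitting $y$. Since $J$ independent samples always miss some $y$, we have $\sum_{y\in Y}(1-\pi_y)^J\ge1$. Thus some $y$ has $\pi_y\le(\ln|Y|)/J$.

Start with unit weights on $X$. For $i=1,\dots,J$, choose such a point $y_i$ for the normalized current weights, and double the weights of the points hitting it. The final total weight is at most
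$$|X|\big(1+(\ln|Y|)/J\big)^J\le|X||Y| .$$
So each $x\in X$ hits at most $\log_2(|X||Y|)$ members of the family. Finally, the net point nearest to $p\in L$ hits $y_i$ whenever $i$ is active at $p$. ∎

**Theorem 2.** *Let $\kappa\ge48/\rho$, and let $K$ be any convex body with $2\rho B\subset K\subset B$. For every method valid on $\mathcal P(\kappa,\rho)$, randomized or not, there is a problem in this class with picture exactly $K$ on which the expected number of projections onto $C$ is at least*
$$c\,n_{20\varepsilon/\rho}(K)\,\frac\kappa\varepsilon\,\lambda^{-3/2}.$$
*This holds even if $Q$ is given explicitly, with $A=I$ and in dimension polynomial in $\kappa/\varepsilon$. The same statement holds for projections onto $Q$ when $C$ is given explicitly.*

**Proof.** Put $\Delta=5\varepsilon/\rho$, and choose $L\in\{K,K^\circ\}$ with the larger value of $v_{4\Delta}(L)$. Lemma 7 gives a family with $n_{4\Delta}(K)/4\le J=O(\varepsilon^{-k})$ and $m=O(\lambda)$. Apply Lemma 6. ∎

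Theorems 1 and 2 evaluate $n(K)$ at slightly different resolutions. For every body, this costs only a polylogarithmic factor at most scales.

**Corollary 1.** *Under the assumptions of Theorem 2, let $0<\eta<1$ and let $S$ be a large integer. For all but $\eta S$ of the resolutions $\varepsilon=2^{-s}$ with $S<s\le2S$, the bounds of Theorems 1 and 2 are both within a factor $\lambda^{O(1/\eta)}$ of $n_\varepsilon(K)\,\kappa/\varepsilon$.*

**Proof.** The function $f(s)=\ln n_{2^{-s}}(K)$ is nonnegative, nondecreasing and $O(s)$. The resolutions in the two theorems lie between $2^{-s-r}$ and $2^{-s+r}$ for an integer $r=O(\ln S)$. By telescoping,
$$\sum_{S<s\le2S}\big(f(s+r)-f(s-r)\big)\le2r\,f(2S+r)=O(S\ln S).$$
So all but $\eta S$ of the terms are $O(\eta^{-1}\ln S)$. ∎

In the worst case, no logarithm is lost.

**Theorem 3.** *Let $k\ge2$ be fixed, let $\kappa\ge144$, and let $\varepsilon$ be sufficiently small in terms of $k$. The least worst-case number of projections of a method valid on $\mathcal P(\kappa)$ is*
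$$\Theta\big(\kappa\,\varepsilon^{-(k+1)/2}\big),$$
*with constants depending only on $k$. The upper bound is deterministic. The lower bound holds in expectation for randomized methods, and for each projection when the other set is given explicitly.*

**Proof.** For the lower bound, take $K=L=B$ and $\rho=1/3$. If a unit vector $y_i$ is active at $p$, then $\|y_i-p\|\le2\sqrt\Delta$. A maximal $5\sqrt\Delta$-separated subset of the sphere therefore has overlap 1, and its size is at least $c\varepsilon^{-(k-1)/2}$. Apply Lemma 6.

For the upper bound, we combine Lemma 2 with the construction of [4,5]. Put $\delta=\varepsilon/18$, and let $\{a_i\}$ be a $\sqrt\delta$-net of the sphere of radius 4, of size $O(\delta^{-(k-1)/2})$. Run Algorithm 1 with $\Theta=B$ and $a=a_i$, obtaining $\bar p_i$. Return $\operatorname{conv}\{\bar p_i\}$. The cost is as stated.

By (1), the point $p_i=P_K\bar p_i$ satisfies $\|p_i-\bar p_i\|\le\delta$ and $\|a_i-p_i\|\le d(a_i,K)+2\delta$. Let $\theta$ be a unit vector, and let $p$ maximize $\langle\theta,\cdot\rangle$ on $K$. Choose $t\ge1$ with $\|p+t\theta\|=4$, and choose $a_i$ within $\sqrt\delta$ of $p+t\theta$. Since $\|a_i-p\|\le7$,
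$$32\delta\ge\|a_i-p_i\|^2-\|a_i-p\|^2=2\langle a_i-p,p-p_i\rangle+\|p-p_i\|^2\ge2t\langle\theta,p-p_i\rangle-\delta .$$
Thus $\langle\theta,\bar p_i\rangle\ge h_K(\theta)-18\delta$. The output also lies in $K+\delta B$, so it is an $\varepsilon$-drawing. ∎

## 4. Examples

**Example 1.** The solution set drawn in [3] is
$$K=\{x\in\mathbb R^2:\ x_1^2+x_2^2\le1,\ \ 2x_1^2+\tfrac34x_2^2\le1\}.$$
It contains $\frac23B$, and its boundary contains the arcs of the unit circle with $x_1^2\le\frac15$. Points spaced $5\sqrt\Delta$ apart on these arcs form a family of overlap 1. Let $\kappa\ge144$. By Lemma 6 and Theorem 3, the cost over all problems with this picture has exact order $\kappa\varepsilon^{-3/2}$. For fixed $\kappa$, this is of lower order than the $\varepsilon^{-2}$ starting points of a planar grid, whatever the ambient dimension.

**Example 2.** Let $K$ be a polytope with $v$ vertices and $f$ facets, with $2\rho B\subset K\subset B$, and let $\kappa\ge48/\rho$. Always $n_\varepsilon(K)\le v+f$. Equality holds for small $\varepsilon$, since an approximating polytope must then have a vertex near each vertex of $K$, and likewise for $K^\circ$. For such $\varepsilon$, the cost is $(v+f)\kappa/\varepsilon$ up to powers of $\lambda$. Faces of intermediate dimension do not enter, although they can be far more numerous. For instance, the join of two $n$-gons in $\mathbb R^5$ has $2n$ vertices, $2n$ facets and more than $n^2$ edges.

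## 5. Conclusions

For bounded split feasibility problems under Slater's condition, a picture of the solution set costs about $\kappa/\varepsilon$ projections for each vertex and each facet it requires. This holds for every normalized picture, up to logarithmic factors in the count and in the resolution, and it holds up to constants in the worst case. In high dimension, warm starts, randomization and postponing one of the projections cannot beat these bounds.

The results count projections, and not the auxiliary geometric work in $\mathbb R^k$. Three questions remain open here: whether the logarithmic loss of resolution in Theorem 1 is necessary, what the cost is when the ambient dimension is comparable to $\kappa/\varepsilon$ or smaller, and how many applications of $A$ are needed when both sets are known.
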